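# Coherent Regret: A Pairwise Rule for Learning Quantum Boltzmann Machines at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum Boltzmann machine is the thermal state of a local Hamiltonian. The efficient low-temperature learners we know of must be told which interactions are present. Beyond lattices, the exponent of their cost in the accuracy also grows with the inverse temperature $\beta$. We remove both restrictions. Following the search-based construction of proper scoring rules by Flores et al. (2026), we treat each pair of energy levels as a two-box search with a random cost ratio. Allowing search orders in superposition gives *coherent regret*, which equals the inner product of the parameter error with a contrastive divergence update. For bounded-degree local Hamiltonians on $n$ qubits, we recover the unknown interactions and their coefficients to error $\varepsilon$ from $e^{O(\beta)}\mathrm{poly}(n)/(\beta\varepsilon)^2$ copies, in comparable quantum time. The dependence on $\varepsilon$ is optimal, and the dependence on $\beta$ is optimal up to the constant in the exponent. For fixed $\beta$ and $\varepsilon$, $O(\log n)$ copies, single-qubit measurements, and classical polynomial time suffice.

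## 1 Introduction

A physicist handed a cold magnetic sample is not told which of its spins interact. She can measure the sample in thermal equilibrium, and must work out both which interactions are present and how strong they are. An engineer looking for stray couplings in a quantum annealer has the same task, as does anyone fitting a quantum Boltzmann machine (Amin et al., 2018). Each receives copies of a state proportional to $e^{-H}$ and wants the Hamiltonian $H$.

For classical spins this is *structure learning* of a Markov random field, which is tractable at every fixed temperature (Bresler, 2015; Klivans and Meka, 2017). Classical learners can compare configurations that differ in one spin, and the odds of such a pair involve no partition function. In a quantum system the configurations are the eigenvectors of $H$, which are themselves unknown.

Efficient quantum learners have therefore needed either a high temperature or a list of the interactions. Efficient structure learning from Gibbs states was raised as an open problem by Bakshi et al. (2024b). We settle it at every temperature, through four contributions:

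**(1) We pose the evaluation of a candidate Hamiltonian as a collection of two-box searches.** There is one search for each pair of energy levels. Their total cost can be measured without knowing the levels, and the true Hamiltonian minimizes it.

**(2) We derive *coherent regret* by integrating over the cost ratio, and identify it with a contrastive divergence drift.** The drift never points away from the truth, however slowly the underlying sampler mixes.

**(3) We learn structure and coefficients with $e^{O(\beta)}\mathrm{poly}(n)/(\beta\varepsilon)^2$ copies and comparable time.** On general bounded-degree graphs, the best earlier bound known to us is $\mathrm{poly}(n)\,\varepsilon^{-O(\beta^2)}$, with the structure given. Our learner is also polynomial for all-to-all interactions of bounded total strength per qubit.

**(4) We show that $O(\log n)$ copies suffice at any fixed temperature and accuracy.** This version measures single qubits and is otherwise classical.

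### 1.1 Related Work

**Proper scoring rules from sequential search.** Flores et al. (2026) show that expected search cost splits into terms indexed by pairs of outcomes. Each term depends on the forecast through one odds ratio and is minimized by the true odds. Averaging over costs then gives a strictly proper score. We apply this construction to pairs of energy levels, where dependence on odds alone removes the partition function. Our quadratic relaxation of their two-box problem is the minimization that appears in Kosaki's (1986) variational formula for relative entropy.

**Learning Hamiltonians from Gibbs states.** Anshu et al. (2021) proved polynomial sample complexity on lattices. Haah et al. (2022) gave an optimal high-temperature algorithm and a lower bound at all temperatures. Bakshi et al. (2024a) achieved polynomial time at any fixed temperature, and Narayanan (2024) improved their exponent. Chen et al. (2025) obtained nearly optimal dependence on $n$ and $\varepsilon$ on lattices. On general bounded-degree graphs they keep the dependence on $n$, with worse dependence on $\beta$ and $\varepsilon$. All of these take the interaction terms as input.

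Structure learning is known from real-time evolution (Bakshi et al., 2024b) and at high temperature (Lewis et al., 2026). We borrow the schedule of thresholding and halving the error from Bakshi et al. (2024b). Our Lemma B.1 is a variant of the local faithfulness estimates in Anshu et al. (2021), Bakshi et al. (2024a), and Chen et al. (2025).

**Contrastive divergence and entropy production.** Contrastive divergence runs the model's sampler briefly from the data and updates the parameters by the change in the features (Hinton, 2002). Jiang et al. (2018) and Glaser et al. (2024) prove convergence for classical exponential families when the chain is long relative to its relaxation time. Our sampler is of the type constructed by Chen et al. (2023), Gilyén et al. (2024), and Ding et al. (2025). The quantity in Theorem 3.3 is its entropy production. Spohn (1978) proved that entropy production is nonnegative, and Bergamaschi et al. (2025) wrote it as a sum of squared commutators in their study of metastability. What we add is its expression as a search regret and its use as a globally convergent learning signal.

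## 2 The Thermal Learning Problem

We first define the learning task, then recall the search problem from which our learning signal is built.

### 2.1 Quantum Boltzmann Machines

For a Pauli string $P$ on $n$ qubits, write $P\ni q$ if $P$ acts nontrivially on qubit $q$. Its weight $|P|$ is the number of such qubits. The learner has a set of $m$ candidate strings with weights between $1$ and $k$. If nothing is known about the structure, it takes all of them, so $m\le(3n)^k$.

For $\theta\in\mathbb R^m$, let $H_\theta=\sum_P\theta_PP$. The *width* of $\theta$ is $\max_q\sum_{P\ni q}|\theta_P|$. The learner receives copies of

$$\rho=e^{-H}/\operatorname{tr}e^{-H},\qquad H=H_{\theta^\star},$$

with the inverse temperature absorbed into $\theta^\star$. It knows numbers $d,\lambda\ge1$ such that each qubit lies in at most $d$ nonzero terms and $\theta^\star$ has width at most $\lambda$.

An estimate $\hat\theta$ is *$\varepsilon$-accurate* if $\hat\theta-\theta^\star$ has width at most $\varepsilon$ and $\hat\theta_P=0$ whenever $\theta^\star_P=0$. Such an estimate reports no false interaction and finds every interaction stronger than $\varepsilon$.

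Throughout, $K=H_\theta$ is the learner's forecast and $\Delta=H-K$ is its error. Operator, Frobenius, and trace norms are written $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm tr}$.

### 2.2 Two-Box Search over Energy Levels

Let $E_i$ be the eigenvalues of $H$ and $\pi_i$ the corresponding eigenvalues of $\rho$. Suppose that testing level $i$ costs $1$ and testing level $j$ costs $c$. Testing $j$ first wastes $c\pi_i$ in expectation, and testing $i$ first wastes $\pi_j$. The better order depends only on $c$ and the odds

$$\pi_i/\pi_j=e^{-\nu_{ij}},\qquad \nu_{ij}=E_i-E_j.$$

A forecast supplies its odds through the map $\operatorname{ad}_KX=[K,X]$. For a function $f$, the map $f(\operatorname{ad}_K)$ multiplies each matrix entry, in an eigenbasis of $K$, by $f$ of the corresponding energy gap.

### 2.3 Desiderata

A learning signal for low temperatures should have three properties.

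1. **No normalization.** It should require neither the partition function of $K$ nor copies of its thermal state.
2. **Propriety.** It should favor the true Hamiltonian, including over forecasts that do not commute with it.
3. **Direction.** When the forecast is wrong, it should indicate which way to move the parameters.

## 3 Coherent Regret

We now construct such a signal. Each cost ratio gives a proper score, and a particular mixture of cost ratios supplies the direction.

### 3.1 Coherent Search Cost is Pairwise and Proper

Fix a matrix $J$, whose entry $J_{ij}$ weights the pair $(i,j)$. An action is any matrix $Y$, and its cost is

$$\mathrm{Cost}_c(Y)=\operatorname{tr}\rho\big[c\,YY^\dagger+(J-Y)^\dagger(J-Y)\big]=\sum_{i,j}\Big(c\pi_i|Y_{ij}|^2+\pi_j|J_{ij}-Y_{ij}|^2\Big).\tag{1}$$

Entries indexed by $i,j$ always refer to an eigenbasis of $H$. The choices $Y_{ij}=J_{ij}$ and $Y_{ij}=0$ are the two search orders. Other values must be allowed, because an order chosen in the eigenbasis of $K$ is a superposition in that of $H$. The action recommended by the forecast $K$ is

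$$Y_c^K=u_c(\operatorname{ad}_K)J,\qquad u_c(\nu)=\frac1{1+ce^{-\nu}}.$$

**Theorem 3.1 (Pairwise decomposition).** *For every $J$ and $c>0$, the action $Y_c^H$ minimizes (1), and*

$$R_c:=\mathrm{Cost}_c(Y_c^K)-\mathrm{Cost}_c(Y_c^H)=\sum_{i,j}(c\pi_i+\pi_j)\,\big|(Y_c^K-Y_c^H)_{ij}\big|^2.$$

The proof is in Appendix A.1. Propriety holds pair by pair, so the regret stays nonnegative even if the weights $J$ depend on the forecast. We use this freedom next.

### 3.2 Integrated Regret is a Contrastive Divergence Drift

A *probe* $A$ is one of the $2n$ single-qubit operators $\sigma^x_q,\sigma^z_q$. Let $\mathcal T=\tanh(\operatorname{ad}_K/4)$ and $\operatorname{Re}X=(X+X^\dagger)/2$. For Hermitian $O$, define

$$J=\tfrac12(A-\mathcal TA),\qquad G=\tfrac12\mathcal T(J^\dagger J),\qquad \mathcal D(O)=\operatorname{Re}\big(J^\dagger[O,J]\big)+[O,G].\tag{2}$$

The map $\mathcal T$ sends Hermitian matrices to anti-Hermitian ones. Hence $J+J^\dagger=A$ and $\mathcal D(O)$ is Hermitian.

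**Definition 3.2 (Coherent regret).** With $J$ as in (2), the coherent regret of $K$ at the probe $A$ is

$$\mathcal R=\int_0^\infty R_c\,\frac{dc}c.$$

**Theorem 3.3 (Regret equals drift).** *For all Hermitian $H$ and $K$, $\mathcal R=\operatorname{tr}\rho\,\mathcal D(H-K)$. In particular, the vector $g^A(\theta)$ with coordinates $g^A_P(\theta)=\operatorname{tr}\rho\,\mathcal D(P)$ satisfies*

$$\langle g^A(\theta),\theta^\star-\theta\rangle=\mathcal R\ge0.$$

The proof is in Appendix A.2. Under the scale-invariant measure $dc/c$, the optimal cost of a pair integrates, after subtracting a baseline, to a multiple of its log odds. Log odds are energy gaps, which makes the result linear in $H$.

The map $\mathcal D$ is the generator, acting on observables, of a sampler for the forecast's thermal state. Thus $g_P^A$ is the initial rate at which the feature $P$ changes when that sampler starts from the data. This is the contrastive divergence update for an infinitesimally short chain.

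All three desiderata now hold. Measuring $g^A$ needs only real-time evolution under $K$. Theorem 3.1 gives propriety, and Theorem 3.3 gives direction.

## 4 Learning at Any Temperature

Small regret forces $[\Delta,A]$ to be small in a norm weighted by $\rho$ (Appendix A.3). This controls each coefficient of $\Delta$ that anticommutes with $A$, up to the coefficients of strings that extend it (Appendix B). We therefore penalize longer strings more heavily, using

$$\|v\|_w=\max_q\sum_{P\ni q}w^{|P|-1}|v_P|,\qquad w=16d.$$

**The learner.** Start with center $\theta^0=0$ and radius $r=r_0:=\lambda w^{k-1}$. While $r>\varepsilon$, perform the following stage.

1. For each probe $A$, run projected stochastic ascent along $g^A$ in the ball $\|\theta-\theta^0\|_w\le r$. Let $\bar\theta^A$ be the average iterate.
2. For each $P$, choose a probe $A$ that anticommutes with $P$. Set the new $\theta^0_P$ to $\bar\theta^A_P$ if $w^{|P|-1}|\bar\theta^A_P|>4r/w$, and to zero otherwise.
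3. Halve $r$.

The output is the final center. Appendix C gives the step sizes and run lengths.

**Theorem 4.1 (Structure learning at the parametric rate).** *For $\varepsilon,\delta\in(0,1)$, the learner is $\varepsilon$-accurate with probability at least $1-\delta$. It uses*

$$(2d)^{O(k^2\lambda)}\;\frac{n^5m^2\log(2/\delta)}{\varepsilon^2}$$

*copies of $\rho$, one at a time, and quantum time $(2d)^{O(k^2\lambda)}\,\mathrm{poly}\big(n,m,\log\frac2{\varepsilon\delta}\big)/\varepsilon^2$. The implied constants and the degree of the polynomial are absolute.*

**Corollary 4.2 (Bounded degree).** *Fix $k$ and $d$, and let $\theta^\star=\beta h$ with all $|h_P|\le1$. Without knowing which terms are present, one can learn every $h_P$ to error $\varepsilon$ from $O\big(e^{O(\beta)}n^{2k+5}\log(2/\delta)/(\beta\varepsilon)^2\big)$ copies.*

This follows by taking $\lambda=\max\{1,d\beta\}$ and accuracy $\min\{1/2,\beta\varepsilon\}$. Haah et al. (2022) show that $\Omega(e^\beta/(\beta\varepsilon)^2)$ copies are necessary for 2-local Hamiltonians, even with known terms. Our learner remains polynomial for $\beta=O(\log n)$. Taking $d=m$ in Theorem 4.1 also gives polynomial time for every fixed $k$ and $\lambda$, with no sparsity assumption.

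**Theorem 4.3 (Logarithmically many copies).** *For all $k,d,\lambda,\varepsilon$ there is a constant $C$ with the following property. Measure $C\log(2n/\delta)$ copies of $\rho$ qubit by qubit in independent random Pauli bases. From the outcomes, a randomized classical algorithm finds an $\varepsilon$-accurate estimate with probability at least $1-\delta$. It takes time $C\,\mathrm{poly}(n,m,\log(2/\delta))$, where the degree of the polynomial is absolute.*

The proof is in Appendix D. Order $\log n$ copies are already necessary for classical Ising models (Santhanam and Wainwright, 2012).

## 5 Standard Learners and the Desiderata

The earlier approaches fall into two groups, according to which desideratum they lack.

### 5.1 Directional: Relative Entropy

The relative entropy from $\rho$ to the forecast's thermal state is convex in $\theta$, so its gradient gives a direction (Anshu et al., 2021; Coopmans and Benedetti, 2024). That gradient involves expectations under the forecast. At low temperature these are hard to approximate even for classical spins (Sly and Sun, 2012).

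### 5.2 Normalization-Free: Equilibrium Tests

Bakshi et al. (2024a) and Chen et al. (2025) test forecasts against equilibrium identities that avoid the partition function. These identities are nonlinear in the forecast. They are solved by a sum-of-squares relaxation or by search over a known neighborhood.

Energy–entropy inequalities are linear in the Hamiltonian, and Artymowicz et al. (2024) prove a priori convergence of a learner based on them for commuting models. Theorem 3.3 can be read as constructing an inequality of this kind that separates a given wrong forecast from the truth.

**Summary.** The table lists efficient learners for fixed $k$ and $d$, constant failure probability, and $\beta\ge1$.

| Learner | Interaction graph | Copies |
|---|---|---|
| Bakshi et al. (2024a) | Known, bounded degree | $\mathrm{poly}(n)\,\varepsilon^{-2^{O(\beta)}}$ |
| Narayanan (2024) | Known, bounded degree | $\mathrm{poly}(n)\,\varepsilon^{-O(\beta^2)}$ |
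| Chen et al. (2025) | Known lattice | $\tilde O(e^{\mathrm{poly}(\beta)}\varepsilon^{-2})\log n$ |
| Chen et al. (2025) | Known, bounded degree | $O_{\beta,\varepsilon}(\log n)$ |
| Corollary 4.2 | Unknown, bounded degree | $e^{O(\beta)}\mathrm{poly}(n)\,\varepsilon^{-2}$ |
| Theorem 4.3 | Unknown, bounded degree | $O_{\beta,\varepsilon}(\log n)$ |

## 6 Conclusion, Limitations, and Future Work

A score assembled from pairwise searches sees a forecast only through its odds. That property survives when the outcomes are unknown eigenvectors, provided search orders may be superposed. Integrating over costs then turns propriety into a linear inequality on the true parameters, and online linear optimization recovers them at any temperature.

**Limitations.** We do not obtain the optimal dependence on $n$, $\beta$, and $\varepsilon$ simultaneously. Theorem 4.1 needs a quantum computer and a large polynomial number of copies. On a known lattice, Chen et al. (2025) have much better dependence on $n$. We do not estimate the constant in Theorem 4.3, and our proof makes it very large. Both theorems assume exact thermal states with no hidden units. Our comparison covers the work on Gibbs-state learning known to us and may omit recent preprints.

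**Future Directions.** The main remaining question is whether $e^{O(\beta)}\log(n)/(\beta\varepsilon)^2$ copies suffice on every bounded-degree graph. For dense models, our exponent of $n$ grows with the width, and we do not know whether that is necessary.

## A Search-Based Regret

This appendix proves the pairwise decomposition (A.1), integrates it over costs (A.2), and shows that small regret forces a small commutator (A.3). None of these steps uses locality.

For $M>0$, direct integration gives

$$\phi_M(\nu):=\int_{e^{-M}}^{e^M}\big(u_c(\nu)-u_c(0)\big)\frac{dc}c=\nu-\psi_M(\nu),\qquad \psi_M(\nu):=\ln\frac{1+e^{\nu-M}}{1+e^{-\nu-M}}.\tag{3}$$

Both functions are odd, $|\phi_M|\le M$, and $0\le\psi_M'\le1$. The integral over all $c>0$ converges absolutely and equals $\nu$.

### A.1 Pairwise decomposition

*Proof of Theorem 3.1.* We have $(Y_c^H)_{ij}=\pi_jJ_{ij}/(c\pi_i+\pi_j)$. Completing the square, the $(i,j)$ term of (1) equals

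$$(c\pi_i+\pi_j)\,\big|Y_{ij}-(Y_c^H)_{ij}\big|^2+\pi_j\big(1-u_c(\nu_{ij})\big)|J_{ij}|^2.\tag{4}$$

The second summand does not depend on $Y$. Summing over pairs proves both claims. ∎

### A.2 Integration over costs

*Proof of Theorem 3.3.* We subtract the baseline $b_c=\frac c{1+c}\operatorname{tr}\rho J^\dagger J$ from both costs and integrate each separately.

**True odds.** By (4),

$$\mathrm{Cost}_c(Y_c^H)-b_c=-\sum_{i,j}\pi_j|J_{ij}|^2\big(u_c(\nu_{ij})-u_c(0)\big).\tag{5}$$

Against $dc/c$, this integrates to $-\sum_{i,j}\pi_j|J_{ij}|^2\nu_{ij}=-\operatorname{tr}\rho J^\dagger[H,J]$. This number is real, and $\operatorname{tr}\rho[H,G]=0$ because $\rho$ commutes with $H$. The integral is therefore $-\operatorname{tr}\rho\,\mathcal D(H)$.

**Forecast odds.** Decompose $A=\sum_\mu A_\mu$ with $[K,A_\mu]=\mu A_\mu$, so that $A_\mu^\dagger=A_{-\mu}$. The components of $J$ are $J_\mu=A_\mu/(1+e^{\mu/2})$, and they satisfy

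$$e^{\mu/2}J_\mu=(J_{-\mu})^\dagger.\tag{6}$$

For two frequencies $\mu,\mu'$, put $x=e^{-\mu}$, $x'=e^{-\mu'}$, and $\omega=\mu'-\mu$. Let $s(\omega)=(\omega/2)/\sinh(\omega/2)$, with $s(0)=1$. Then

$$\int_0^\infty\frac{dc}{(1+cx)(1+cx')}=e^{(\mu+\mu')/2}s(\omega).\tag{7}$$

Write $Y=Y_c^K=\sum_\mu J_\mu/(1+cx)$. Using (7), then (6) and the evenness of $s$,

$$\int_0^\infty cYY^\dagger\,\frac{dc}c=\sum_{\mu,\mu'}e^{(\mu+\mu')/2}s(\omega)J_\mu J_{\mu'}^\dagger=\sum_{\mu,\mu'}s(\omega)J_\mu^\dagger J_{\mu'}.$$

In $\frac1c\big[(J-Y)^\dagger(J-Y)-\frac c{1+c}J^\dagger J\big]$, the coefficient of $J_\mu^\dagger J_{\mu'}$ is

$$\frac{cxx'}{(1+cx)(1+cx')}-\frac1{1+c}=\frac12\left[\frac x{1+cx}+\frac{x'}{1+cx'}-\frac2{1+c}\right]-\frac{(x+x')/2}{(1+cx)(1+cx')}.$$

Its integral over $c>0$ is $-\frac{\mu+\mu'}2-\cosh(\omega/2)s(\omega)$. Since $(\cosh(\omega/2)-1)s(\omega)=\frac\omega2\tanh\frac\omega4$, the two contributions add up to

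$$-\sum_{\mu,\mu'}\left[\frac{\mu+\mu'}2+\frac\omega2\tanh\frac\omega4\right]J_\mu^\dagger J_{\mu'}.$$

The first term in the bracket sums to $\operatorname{Re}(J^\dagger[K,J])$. The second sums to $[K,G]$, because $[K,J_\mu^\dagger J_{\mu'}]=\omega J_\mu^\dagger J_{\mu'}$. Hence

$$\int_0^\infty\big(\mathrm{Cost}_c(Y_c^K)-b_c\big)\frac{dc}c=-\operatorname{tr}\rho\,\mathcal D(K).\tag{8}$$

Subtracting the integral for the true odds gives $\mathcal R=\operatorname{tr}\rho\,\mathcal D(H-K)$. ∎

### A.3 From regret to commutators

Define the norm $\|X\|_\rho=\|\rho^{1/2}X\rho^{1/2}\|_{\rm tr}$. It satisfies $\|X^\dagger\|_\rho=\|X\|_\rho\le\|X\rho^{1/2}\|_F\le\|X\|$. Let

$$\mathcal R_M=\int_{e^{-M}}^{e^M}R_c\,\frac{dc}c\le\mathcal R,\qquad B_M=\big(\psi_M(\operatorname{ad}_H)-\psi_M(\operatorname{ad}_K)\big)A.$$

**Lemma A.1 (Commutator bound).** *For every $M>0$,*

$$\|[\Delta,A]\|_\rho^2\le16M\mathcal R_M+2\|B_M\|^2.$$

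*If $\|H\|,\|K\|\le M_0$, then $\|B_M\|\le2^{n/2+2}e^{2M_0-M}\|\Delta\|$.*

*Proof.* By (3),

$$W:=\big(\phi_M(\operatorname{ad}_H)-\phi_M(\operatorname{ad}_K)\big)J=\int_{e^{-M}}^{e^M}(Y_c^H-Y_c^K)\frac{dc}c.$$

Theorem 3.1 gives $\|(Y_c^H-Y_c^K)\rho^{1/2}\|_F^2\le R_c$. Cauchy–Schwarz then gives $\|W\|_\rho\le\sqrt{2M\mathcal R_M}$. Since $\phi_M$ is odd and $J+J^\dagger=A$,

$$W-W^\dagger=\big(\phi_M(\operatorname{ad}_H)-\phi_M(\operatorname{ad}_K)\big)A=[\Delta,A]-B_M.$$

Thus $\|[\Delta,A]\|_\rho\le2\sqrt{2M\mathcal R_M}+\|B_M\|$, which proves the first claim.

For the second, view $S=e^{-\operatorname{ad}_H}$ and $S'=e^{-\operatorname{ad}_K}$ as positive operators on matrices with the Frobenius inner product. By Duhamel's formula, $S-S'$ and $S^{-1}-S'^{-1}$ both have norm at most $2e^{2M_0}\|\Delta\|$. Apply the resolvent identity to the two expressions

$$u_c(\operatorname{ad}_H)=(1+cS)^{-1}=1-(1+c^{-1}S^{-1})^{-1}.$$

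It shows that $u_c(\operatorname{ad}_H)-u_c(\operatorname{ad}_K)$ has norm at most $2\min\{c,1/c\}e^{2M_0}\|\Delta\|$. The matrix $B_M$ is the integral of this difference, applied to $A$, against $dc/c$ over $|\ln c|>M$. The claim follows from $\|A\|_F=2^{n/2}$. ∎

## B From Commutators to Coefficients

The norm $\|\cdot\|_\rho$ gives little weight to unlikely energy levels. This appendix shows that it still detects local terms.

We use a standard estimate (see Arad et al., 2016). If $U$ is a Pauli string of weight at most $k$, then $\operatorname{ad}_H^\ell U$ is a combination of strings of weight at most $(\ell+1)k$, whose coefficients have absolute sum at most

$$\ell!\,(2k\lambda)^\ell.\tag{9}$$

Indeed, the terms of $H$ that overlap a string of weight at most $\ell k$ have total strength at most $\ell k\lambda$, and each commutator contributes a factor of $2$.

**Lemma B.1 (Local faithfulness).** *Let $p=2k\lambda$. For Pauli strings $U,V$ of weight at most $k$ and any matrix $X$,*

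$$|\operatorname{tr}\rho\,UXV|\le4\|X\|^{1-1/p}\|X\|_\rho^{1/p}.$$

*Proof.* Put $U'=\rho^{1/(2p)}U\rho^{-1/(2p)}$ and $V'=\rho^{-1/(2p)}V\rho^{1/(2p)}$. Expanding in commutators and using (9) gives $\|U'\|,\|V'\|\le\sum_{\ell\ge0}2^{-\ell}=2$. The function

$$F(z)=\operatorname{tr}\big(\rho^{1-z}U'\rho^{z/2}X\rho^{z/2}V'\big)$$

is entire and bounded on $0\le\operatorname{Re}z\le1$. Its modulus is at most $4\|X\|$ on the left edge and at most $4\|X\|_\rho$ on the right edge. Since $F(1/p)=\operatorname{tr}\rho\,UXV$, Hadamard's three-lines theorem gives the claim. ∎

From now on, let $\kappa=(4w^k)^{-p}$. Note that $1/\kappa=(2d)^{O(k^2\lambda)}$.

**Lemma B.2 (Coefficient recovery).** *Suppose $\|\theta^\star-\theta\|_w\le2r$ and $\|[\Delta,A]\|_\rho\le4\kappa r$. Then every candidate $P$ that anticommutes with $A$ satisfies $w^{|P|-1}|\theta^\star_P-\theta_P|\le4r/w$.*

*Proof.* Write $\Delta_Q=\theta_Q^\star-\theta_Q$ and $X=[\Delta,A]$. Then $XA/2=\sum_Q\Delta_QQ$, summed over the $Q$ that anticommute with $A$. All of these act on the qubit of $A$, so $\|X\|\le4r$.

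Write $Q\succ P$ if $Q\ne P$ and $Q$ agrees with $P$ on the support of $P$. Every such $Q$ anticommutes with $A$. Let $U$ be a uniformly random Pauli string on the support of $P$, with identity factors allowed. Averaging the conjugation by $U$ keeps exactly the strings that are trivial on that support. Therefore

$$\tfrac12\,\mathbb E\big[(UP)X(AU)\big]=\Delta_PI+\sum_{Q\succ P}\Delta_QPQ.$$

Up to phases, $UP$ and $AU$ are Pauli strings of weight at most $k$. Taking the trace against $\rho$ and applying Lemma B.1,

$$|\Delta_P|\le\sum_{Q\succ P}|\Delta_Q|+8r\kappa^{1/p}=\sum_{Q\succ P}|\Delta_Q|+\frac{2r}{w^k}.$$

The strings $Q\succ P$ share a qubit and have weight at least $|P|+1$, so the sum is at most $2r/w^{|P|}$. Multiplying by $w^{|P|-1}$ completes the proof. ∎

## C The Learning Procedure

We analyze one run (C.1), combine runs into stages (C.2), and implement the drift (C.3). Theorem 4.1 follows in C.4.

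### C.1 One run

We use dual averaging (Nesterov, 2009). Let $\mathcal B=\{v:\|v\|_w\le r\}$ and let $\Pi$ be Euclidean projection onto it. This projection is a convex quadratic program of polynomial size. At step $t$, set

$$\theta_t=\theta^0+\Pi\Big(\eta\sum_{s<t}\hat g_s\Big)$$

and draw a fresh estimate $\hat g_t$ of the drift at $\theta_t$.

**Lemma C.1 (One run).** *Suppose $\theta^\star-\theta^0\in\mathcal B$. Suppose also that, at every $\theta\in\theta^0+\mathcal B$, the estimate satisfies $\|\hat g\|_2\le\Gamma$ and its mean $g(\theta)$ satisfies*

$$\|[\Delta,A]\|_\rho^2\le a\langle g(\theta),\theta^\star-\theta\rangle+8\kappa^2r^2\tag{10}$$

*for a fixed $a>0$. Take*

$$T=\left\lceil\frac{a^2\Gamma^2n\ln(e/\delta')}{\kappa^4r^2}\right\rceil,\qquad \eta=\frac{r\sqrt n}{\Gamma\sqrt T}.$$

*With probability at least $1-\delta'$, the average $\bar\theta$ of $\theta_1,\dots,\theta_T$ satisfies $\|[H-H_{\bar\theta},A]\|_\rho\le4\kappa r$.*

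*Proof.* Every $v\in\mathcal B$ has $\|v\|_2^2\le nr^2$. The function

$$\Phi(y)=\max_{v\in\mathcal B}\Big(\langle y,v\rangle-\frac{\|v\|_2^2}{2\eta}\Big)$$

vanishes at zero, and its gradient $\Pi(\eta y)$ is $\eta$-Lipschitz. Hence, for $y=\sum_t\hat g_t$,

$$\langle y,\theta^\star-\theta^0\rangle-\frac{nr^2}{2\eta}\le\Phi(y)\le\sum_t\langle\hat g_t,\theta_t-\theta^0\rangle+\frac{\eta T\Gamma^2}2.$$

This gives $\sum_t\langle\hat g_t,\theta^\star-\theta_t\rangle\le\Gamma r\sqrt{nT}$.

The martingale differences $\langle g(\theta_t)-\hat g_t,\theta^\star-\theta_t\rangle$ are bounded by $4\Gamma r\sqrt n$. By Azuma's inequality, with probability at least $1-\delta'$,

$$\frac1T\sum_t\langle g(\theta_t),\theta^\star-\theta_t\rangle\le7\Gamma r\sqrt{\frac{n\ln(e/\delta')}T}\le\frac{7\kappa^2r^2}a.$$

The left side of (10) is convex in $\theta$. Averaging (10) therefore bounds its value at $\bar\theta$ by $15\kappa^2r^2$. ∎

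### C.2 Stages

**Lemma C.2 (Halving).** *Suppose a stage starts with $\|\theta^\star-\theta^0\|_w\le r$ and all $2n$ runs satisfy the conclusion of Lemma C.1. Then the new center has no false terms and is within $r/2$ of $\theta^\star$ in $\|\cdot\|_w$.*

*Proof.* Each $\bar\theta^A$ is within $2r$ of $\theta^\star$. By Lemma B.2, each coefficient read in step 2 has weighted error at most $4r/w$. Thresholding therefore removes every false term and leaves weighted error at most $8r/w$ on each true term. A qubit lies in at most $d$ true terms, and $8dr/w=r/2$. ∎

The hypothesis holds initially because $\|\theta^\star\|_w\le r_0$. If all runs succeed, the output is thus $\varepsilon$-accurate and every center has $\|\theta^0\|_w\le2r_0$. The learner aborts if this last bound fails. All iterates then have width at most $\Lambda:=3r_0$, and $\sum_P|\theta_P|\le M_0:=n\Lambda$.

Number the stages backward from the last, as $\ell=1,2,\dots$. Stage $\ell$ has radius $r_\ell>2^{\ell-1}\varepsilon$. Give each of its runs failure probability $\delta_\ell=2^{-\ell}\delta/(2n)$. The total failure probability is at most $\delta$, and

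$$\sum_\ell r_\ell^{-2}\ln(e/\delta_\ell)=O\big(\varepsilon^{-2}\log(2n/\delta)\big).\tag{11}$$

### C.3 Measuring the drift

We use the following result of Berry et al. (2015). A controlled $e^{itK}$ can be implemented to error $\zeta$ with $\mathrm{poly}\big(n,m,|t|\sum_P|\theta_P|,\log(1/\zeta)\big)$ gates.

**Lemma C.3 (Single-copy estimator).** *Suppose $\sum_P|\theta_P|\le M_0$. Given $A$, $P$, and $\zeta\in(0,1)$, one copy of $\rho$ yields a random number $\xi$ with $|\xi|\le\alpha=O(\log^3M_0)$ and $|\mathbb E\xi-g_P^A(\theta)|\le\zeta$. The time used is $\mathrm{poly}(n,m,M_0,\log(1/\zeta))$.*

*Proof.* Write $X(t)=e^{itK}Xe^{-itK}$. The Fourier integral $\tanh(\nu/4)=\int_0^\infty4\sin(\nu t)/\sinh(2\pi t)\,dt$ gives

$$\mathcal TX=\int_0^\infty\frac{2\big(X(t)-X(-t)\big)}{i\sinh2\pi t}\,dt.\tag{12}$$

For $t<1/M_0$, substitute $X(t)-X(-t)=i\int_{-t}^t[K,X](s)\,ds$ and expand $K$ into its terms. This expresses $\mathcal T$ as an integral of maps $X\mapsto VXV'$, where $V$ and $V'$ are each a product of a Pauli string and an evolution under $K$. The integrating complex measure is explicit, and its total variation is at most

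$$\frac4\pi+\frac2\pi\ln\coth\frac\pi{M_0}=O(\log M_0).$$

Each product in (2) involves at most three applications of $\mathcal T$. Hence $\mathcal D(P)=\alpha'\,\mathbb EV$ with $\alpha'=O(\log^3M_0)$, where the random unitary $V$ is a phase times a product of $O(1)$ Pauli strings and evolutions.

Sample $V$ and apply the Hadamard test to $\rho$. The test returns a sign with mean $\operatorname{Re}\operatorname{tr}\rho V$. Let $\xi$ be $\alpha'$ times that sign.

The sampled times have exponential tails. Truncate them at $O(\log(\alpha/\zeta))$, sample to $O(\log(mM_0\alpha/\zeta))$ bits, and simulate each evolution to error a small multiple of $\zeta/\alpha$. Together these steps change the mean by at most $\zeta$. ∎

### C.4 Proof of Theorem 4.1

At each step, choose a candidate $P$ uniformly and let $\hat g=m\xi e_P$, where $e_P$ is the coordinate vector. Then $\Gamma=m\alpha$. Set

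$$M=2M_0+n+2+\ln(2n/\kappa),\qquad a=16M,\qquad \zeta=\frac{\kappa^2\varepsilon}{6Mn}.$$

We verify (10) in any stage whose ball contains $\theta^\star$. In that ball, $\|\Delta\|\le\sum_P|\theta^\star_P-\theta_P|\le2nr$. Lemma A.1 therefore gives $\|B_M\|\le\kappa r$. Theorem 3.3 and Lemma C.3 give

$$\mathcal R\le\langle g(\theta),\theta^\star-\theta\rangle+2nr\zeta.$$

Since $r>\varepsilon$, we have $16M\cdot2nr\zeta\le6\kappa^2r^2$. Substituting these bounds into Lemma A.1 proves (10). Correctness follows from Lemmas C.1 and C.2.

By (11), the number of copies is

$$O\big(n^2M^2m^2\alpha^2\kappa^{-4}\varepsilon^{-2}\log(2n/\delta)\big).$$

Each of $M/n$, $M_0/n$, and $1/\kappa$ is at most $(2d)^{O(k^2\lambda)}$. Absorbing the powers of $\log n$ into one factor of $n$ gives the stated bound. Each copy requires one call to Lemma C.3 and one projection, which gives the time bound. ∎

## D Logarithmically Many Copies

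We replace $J$ and $G$ by sums of Pauli strings of bounded weight (D.1). The true odds are optimal for any weights, so the regret bound survives this replacement (D.2). The drift can then be computed from local measurements (D.3).

In this appendix, $H$ and $K$ range over $k$-local Hamiltonians of width at most $\Lambda$. A bound is *uniform* if it holds for all such Hamiltonians, all $n$, and all probes. In D.1 and D.2, $C$ denotes constants depending only on $k$ and $\Lambda$.

### D.1 Local approximation

Let $A^{(\ell)}=\operatorname{ad}_K^\ell A$. A *word polynomial* is a fixed noncommutative polynomial in finitely many $A^{(\ell)}$. By (9), applied to $K$, its Pauli strings have uniformly bounded weight and its coefficients have uniformly bounded absolute sum.

**Lemma D.1 (Local approximation).** *We have $\|J\|,\|[K,J]\|\le C$. For every $\gamma>0$, there are word polynomials $\tilde J,\tilde G$ such that, uniformly,*

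$$\|J-\tilde J\|,\quad\|[K,J-\tilde J]\|,\quad\|[K,G-\tilde G]\|\ \le\ \gamma.$$

*Proof.* On families $X=X(K,A)$, consider the seminorms $\sup_{n,K,A}\|\operatorname{ad}_K^\ell X\|$ for $\ell\ge0$. They are finite on word polynomials. Call a family *tame* if it is a limit of word polynomials in all these seminorms. Tame families have finite seminorms and, by the Leibniz rule, form an algebra.

For $|t|\le1/(4k\Lambda)$, estimate (9) shows that the series

$$A^{(\ell)}(t)=\sum_{s\ge0}\frac{(it)^s}{s!}A^{(\ell+s)}$$

converges in every seminorm. The map $X\mapsto X(t)$ preserves products and all the seminorms. It therefore preserves tameness for these $t$ and, by composition, for every real $t$.

Now let $X$ be tame. We have $\|\operatorname{ad}_K^\ell(X(t)-X(t'))\|\le|t-t'|\,\|\operatorname{ad}_K^{\ell+1}X\|$. In each seminorm, the integrand of (12) is thus continuous, bounded near zero, and exponentially decaying. Its truncated Riemann sums converge, so $\mathcal TX$ is tame. It follows that $J$, $J^\dagger=A-J$, and $G$ are tame. ∎

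### D.2 A regret bound independent of $n$

Define $\tilde{\mathcal D}(O)=\operatorname{Re}\big(\tilde J^\dagger[O,\tilde J]+[O,\tilde G]\big)$.

**Lemma D.2 (Local drift).** *For every $\zeta>0$, there are $M\ge1$ and word polynomials $\tilde J,\tilde G$ such that, uniformly,*

$$\|[\Delta,A]\|_\rho^2\le16M\operatorname{tr}\rho\,\tilde{\mathcal D}(\Delta)+\zeta.$$

*Proof.* Let $M\ge1$, and take $\tilde J,\tilde G$ from Lemma D.1 with $\gamma\le1$.

**Multipliers.** For a continuously differentiable real function $f$, put

$$\|f\|_\sharp^2=\int\frac{f(\nu)^2+f'(\nu)^2}{(1+\nu^2)^2}\,d\nu.$$

When this is finite, Cauchy–Schwarz and Plancherel give $f(\nu)/(1+\nu^2)=\int e^{i\nu t}\chi(t)\,dt$ with $\int|\chi|\le C\|f\|_\sharp$. Then $f(\operatorname{ad}_K)A=\int\chi(t)\,(A+A^{(2)})(t)\,dt$, so $\|f(\operatorname{ad}_K)A\|\le C\|f\|_\sharp$. The same bound holds for $H$. We use it twice.

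First, $|\psi_M(\nu)|\le|\nu|$ and $|\psi_M'|\le1$, and both functions tend to zero pointwise as $M\to\infty$. By dominated convergence, $\|B_M\|\to0$ uniformly.

Second, $Y_c^K=f(\operatorname{ad}_K)A$ for $f(\nu)=u_c(\nu)/(1+e^{\nu/2})$. The inequality $1+ce^{-\nu}\ge2\sqrt c\,e^{-\nu/2}$ gives $0\le f\le c^{-1/2}$, and $|f'|\le\frac32f$. Hence $\|Y_c^K\|\le Cc^{-1/2}$.

**Truncated regret.** Let $F_M(X)=\sum_{i,j}\pi_j|X_{ij}|^2\phi_M(\nu_{ij})$. By (5) and (8),

$$\mathcal R_M=F_M(J)-\operatorname{tr}\rho\,\mathcal D(K)-\int_{|\ln c|>M}\big(\mathrm{Cost}_c(Y_c^K)-b_c\big)\frac{dc}c.$$

The quantity $\mathrm{Cost}_c(Y_c^K)-b_c$ is at least $-c\|J\|^2$, because costs are nonnegative. Expanding (1) shows that it is also at least $-2\|J\|\,\|Y_c^K\|\ge-Cc^{-1/2}$. Using the first bound for small $c$ and the second for large $c$,

$$\mathcal R_M\le F_M(J)-\operatorname{tr}\rho\,\mathcal D(K)+Ce^{-M/2}.\tag{13}$$

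**Replacing the weights.** Since $|\phi_M|\le M$, we have $|F_M(J)-F_M(\tilde J)|\le CM\gamma$. Lemma D.1 also gives $\|\mathcal D(K)-\tilde{\mathcal D}(K)\|\le C\gamma$. By (3), $\phi_M(\nu)\le\nu+e^{-\nu-M}$. Together with $\pi_je^{-\nu_{ij}}=\pi_i$, this yields

$$F_M(\tilde J)\le\operatorname{tr}\rho\tilde J^\dagger[H,\tilde J]+e^{-M}\operatorname{tr}\rho\tilde J\tilde J^\dagger\le\operatorname{tr}\rho\,\tilde{\mathcal D}(H)+Ce^{-M}.$$

Substituting these bounds into (13), and then into Lemma A.1,

$$\|[\Delta,A]\|_\rho^2\le16M\operatorname{tr}\rho\,\tilde{\mathcal D}(\Delta)+CMe^{-M/2}+CM^2\gamma+2\|B_M\|^2.$$

Choose $M$ large and then $\gamma$ small. ∎

### D.3 Proof of Theorem 4.3

Constants may now depend on $k,d,\lambda,\varepsilon$. Apply Lemma D.2 with $\zeta=\kappa^2\varepsilon^2$.

Let $v$ have width at most $2r_0$. The commutator of $H_v$ with a string of bounded weight involves only the terms that overlap that string. Therefore $\tilde{\mathcal D}(H_v)$ is a combination of strings of weight at most a constant $L$, and its coefficients have absolute sum at most a constant $C_1$. Enlarge $L$ so that it also bounds the weights in the expansion of every $\tilde{\mathcal D}(P)$.

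**Measurements.** We use the random Pauli estimator of Huang et al. (2020). For a string $Q$, record $3^{|Q|}$ times the product of the outcomes on its support if the bases there match $Q$, and zero otherwise. This variable has mean $\operatorname{tr}\rho Q$ and is bounded by $3^{|Q|}$. Let $\hat\rho(Q)$ be its empirical mean, and extend $\hat\rho$ linearly.

By Hoeffding's inequality and a union bound, $C\log(2n/\delta)$ copies give

$$|\hat\rho(Q)-\operatorname{tr}\rho Q|\le\frac{\zeta}{16MC_1}\qquad\text{for all }|Q|\le L,$$

with probability at least $1-\delta/2$. Fix measurement outcomes with this property, and define $g_P(\theta)=\hat\rho(\tilde{\mathcal D}(P))$. In any stage whose ball contains $\theta^\star$, and simultaneously for all probes and all $\theta$ in that ball,

$$\|[\Delta,A]\|_\rho^2\le16M\langle g(\theta),\theta^\star-\theta\rangle+2\zeta.$$

Since $r>\varepsilon$, this proves (10) with $a=16M$. The same outcomes can therefore be reused at every step.

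**Computation.** We estimate $g_P(\theta)$ without expanding the word polynomials in full. To apply $\operatorname{ad}_K$ to a string $Q$, let $S=\sum|\theta_{P'}|\le|Q|\Lambda$, summed over the candidates $P'$ that overlap $Q$. Return zero if $S=0$. Otherwise choose one such $P'$ with probability $|\theta_{P'}|/S$ and return $S\operatorname{sign}(\theta_{P'})[P',Q]$.

Iterating gives an unbiased estimate of $A^{(\ell)}$ that is a bounded multiple of a single string. Use independent estimates for each factor in $\tilde{\mathcal D}(P)$, and apply $\hat\rho$. The result $\xi$ is an unbiased estimate of $g_P(\theta)$, is bounded by a constant, and takes time $C\,\mathrm{poly}(n,m,\log(2/\delta))$ to compute.

Run the learner with $\hat g=m\xi e_P$ for uniformly random $P$, and with total failure probability $\delta/2$. Then $\Gamma\le Cm$, so each run has at most $Cm^2n\log(2n/\delta)$ steps. There are $2n$ runs in each of a constant number of stages. Lemmas C.1 and C.2 show that the output is $\varepsilon$-accurate. ∎
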